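# Worst-Case Complexity of the Exact Level Function Method in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations the exact level function method for quasiconvex programming can take, and whether the answer depends on the level functions being affine. In a fixed dimension $n\ge2$, with bounded diameter and Lipschitz constants, the worst-case number of iterations needed to reach accuracy $\epsilon$ is $\Theta(\epsilon^{-(n+1)/2})$ for convex level functions. For affine level functions, with arbitrary choices among tied minimizers, it is $\Theta(\epsilon^{-n/2})$; an extra logarithm appears in the plane when the gradients are not normalized. Thus, linearizing the level functions improves the worst case. The improvement grows with $n$ if we count only the iterations which lower the error bound by at least $\epsilon^K$, for a sufficiently large fixed $K$. The exponent remains $(n+1)/2$ for convex level functions, while for affine ones it lies between $(n+1)/3$ and $0.433n+0.28$. We also obtain the sharp count for the corresponding method for monotone variational inequalities when $n\ge3$.

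**Key Words.** Level functions, quasiconvex programming, cutting plane methods, Chebyshev centers, worst-case complexity.

## 1. Introduction

The exact level function method of Xu (Ref. 1) minimizes a continuous quasiconvex function $f$ over a compact convex set $C\subset\mathbb R^n$. A level function of $f$ at $x$ is a continuous convex function which vanishes at $x$ and is negative wherever $f<f(x)$. Each iterate minimizes over $C$ the maximum of the level functions collected so far, and the negative $\Delta$ of the minimum value measures the accuracy. Three versions appear in Ref. 1. Algorithm 3.1 accepts arbitrary level functions. Algorithm 3.2 linearizes them and normalizes their gradients. Algorithm 4.1 uses unnormalized affine functions to treat variational inequalities.

Ref. 1 gives no iteration count for these algorithms, and introduces a projected variant for this reason. It also asks why nonaffine level functions should be admitted at all, and answers in terms of flexibility. Taken together, the two points suggest a quantitative question: does the shape of the level functions change the complexity of the method?

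We show that it does, and that in the worst case the nonaffine functions are slower. For a fixed $n\ge3$, with bounded diameter and Lipschitz constants, we obtain the following exponents of $1/\epsilon$. An iteration is called productive in this table if it lowers $\Delta$ by at least $\epsilon^K$, where $K$ is fixed and sufficiently large.

| Level functions | All iterations | Productive iterations, up to logarithms |
|---|---|---|
| convex | $(n+1)/2$ | $(n+1)/2$ |
| affine | $n/2$ | between $(n+1)/3$ and $\beta_n$ |
| affine with unit gradient | $n/2$ | between $n/3$ and $\beta_n$ |

Here,
$$\beta_n=\frac n2\Big[1-\Big(1-\frac2n\Big)^n\Big]\le 0.433\,n+0.28. \tag{1}$$
Three comments are in order.

(a) The lower bound $n/2$ uses the freedom, allowed in Ref. 1, to select any minimizer of the subproblem. The other lower bounds hold for every selection rule.

(b) For $n\ge3$, we have not determined the exact exponent for productive iterations with affine level functions.

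(c) These are worst-case statements. Special nonaffine level functions, such as those which give the Dinkelbach algorithm in Ref. 1, can perform very well.

Centering at a largest inscribed ball, as Algorithm 3.2 does, goes back to Elzinga and Moore (Ref. 2). The rule in Algorithm 4.1 goes back to Zukhovitskii, Polyak, and Primak (Ref. 3). The only earlier count that we know to apply in the present generality is the elementary bound $O(\epsilon^{-n})$, which holds because the iterates are $\epsilon$-separated. For Kelley's method (Ref. 4), which uses function values, a lower bound exponential in $n$ and logarithmic in $1/\epsilon$ is given in Ref. 5, Section 3.3.2. That example also exploits ties. Projected level methods (Refs. 1, 6) and quasiconvex subgradient methods (Ref. 7) have the dimension-free bound $O(\epsilon^{-2})$. Our results show that Algorithm 3.2 cannot have this bound for $n\ge7$, however its ties are broken.

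The iterates, read backward, form a convexly separated sequence in the sense of Artstein, Milman, Szarek, and Tomczak-Jaegermann (Ref. 8); see Ref. 9 for recent work on such sequences. We count them with the surrounding-sphere device of Dudley (Ref. 10) and Bronshtein and Ivanov (Ref. 11), and we claim no novelty for that device. The additional ingredients are the use of the multipliers of an affine subproblem to remove one dimension, and the two recursive arguments of Section 4.

Throughout, $\|\cdot\|$ is the Euclidean norm and $B(0,\rho)$ is the closed ball of radius $\rho$ about the origin. Unless stated otherwise, the constants in $O$ and $\Theta$, and the positive constants denoted by $c$, depend only on the dimension. Lower bounds are asserted for all sufficiently small $\epsilon$.

Section 2 contains the setting and the geometric lemmas. Section 3 proves the sharp counts, Section 4 treats productive iterations, and Section 5 treats variational inequalities.

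## 2. Runs and Separated Sequences

**Definition 2.1.** Let $C\subset\mathbb R^n$ be nonempty, compact, and convex. A *run* of length $N$ consists of points $x_0,\dots,x_N\in C$ and convex functions $\sigma_0,\dots,\sigma_{N-1}$ on $\mathbb R^n$ such that $\sigma_j(x_j)=0$ and
$$x_k\in\arg\min_{x\in C}\ \max_{j<k}\sigma_j(x),\qquad 1\le k\le N.$$
We put $\Delta_k=-\max_{j<k}\sigma_j(x_k)$. The run is *affine* if $\sigma_j(x)=\langle g_j,x-x_j\rangle$ for all $j$. It is *scaled* if, in addition, $\|g_j\|=1$ for all $j$.

The number $\Delta_k$ is denoted by $\Delta(k-1)$ in Ref. 1. It is nonincreasing in $k$, and
$$\sigma_j(x_i)\le-\Delta_i,\qquad j<i. \tag{2}$$

We normalize runs so that $\operatorname{diam}C\le1$ and every $\sigma_j$ is 1-Lipschitz; then $\Delta_k\le1$. A run with diameter at most $R$ and Lipschitz constant $M$ is normalized by passing to $C/R$ and $\sigma_j(R\,\cdot)/(MR)$, which divides $\Delta_k$ by $MR$. Hence, in examples, it suffices that $R$ and $M$ be bounded in terms of $n$.

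Let $N_{\rm cvx}(\epsilon)$, $N_{\rm aff}(\epsilon)$, and $N_{\rm sca}(\epsilon)$ be the largest lengths of normalized general, affine, and scaled runs with $\Delta_N\ge\epsilon$. The first proposition shows that these numbers also measure the worst-case error in the objective.

**Proposition 2.1.** Consider a normalized run with $\Delta_N>0$.

(a) Suppose that $f$ is continuous and that, for all $j<N$,
$$\sigma_j(y)\le f(y)-f(x_j)\quad\text{whenever } f(y)<f(x_j). \tag{3}$$
Then $\min_{j<N}f(x_j)-\min_Cf\le\Delta_N$.

(b) There is a 1-Lipschitz quasiconvex function $f$ which satisfies (3) and gives equality in (a). In particular, each $\sigma_j$ is a level function of $f$ at $x_j$.

**Proof.** (a) If the error $E$ is positive and $x^*$ minimizes $f$ over $C$, then (3) gives $\sigma_j(x^*)\le-E$ for all $j$. Hence, $\Delta_N\ge E$.

(b) Take $f=\min\{0,\max_{j<N}\sigma_j\}$. Then $f(x_j)=0$ for $j<N$, $\min_Cf=-\Delta_N$, and (3) holds. ∎

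Condition (3) is preserved when $\sigma_j$ is replaced by a linearization at $x_j$. It is automatic for an affine level function with unit gradient when $f$ is 1-Lipschitz. Indeed, the projection $y'$ of $y$ on $\{\sigma_j=0\}$ has $f(y')\ge f(x_j)$ and $\|y-y'\|=-\sigma_j(y)$.

Our upper bounds rest on the following property.

**Property (S).** Let $0<\delta\le1\le A$. A finite sequence $(y_k,a_k,\tau_k)\in\mathbb R^m\times\mathbb R^m\times[0,A]$ has Property (S) if $\|y_k\|\le1$, $\|a_k\|\le A$, $\tau_k$ is nondecreasing, and
$$\langle a_k,y_i-y_k\rangle\ge\delta-(\tau_i-\tau_k),\qquad i>k.$$

In the next two lemmas, the constants depend on $m$ and $A$.

**Lemma 2.1.** Let $m\ge1$. A sequence with Property (S) has length $O(\delta^{-(m+1)/2})$ if $m\ge2$ or if all $\tau_k$ vanish. For $m=1$, it has length $O(\delta^{-1}\log(2/\delta))$.

**Proof.** If $\|a_k\|\le\delta/4$, then $\tau_i-\tau_k\ge\delta/2$ for $i>k$. So there are $O(1/\delta)$ such indices.

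Group the other indices according to $\theta/2<\|a_k\|\le\theta$, where $\theta=2^{-p}A>\delta/4$ and $p\ge0$ is an integer. Fix a group, and put
$$v_k=a_k/\|a_k\|,\qquad r=\sqrt{\delta/(4\theta)}<1.$$
Choose $R_k\ge2$ so that $z_k=y_k-R_kv_k$ has norm 3. Cover the sphere of radius 3 by $O(r^{1-m})$ balls of radius $r$ centered on it, and consider the indices with $\|z_k-z\|\le r$ for one center $z$.

The component of $y_k-z$ along $v_k$ is at least 1, and its orthogonal component has norm at most $r$. Thus, $d_k=\|y_k-z\|$ satisfies
$$d_k\le\langle v_k,y_k-z\rangle+r^2/2.$$
Since $d_i\ge\langle v_k,y_i-z\rangle$, we obtain, for $i>k$,
$$d_i-d_k\ge\frac\delta\theta-\frac{2(\tau_i-\tau_k)}\theta-\frac{\delta}{8\theta}.$$
So $\theta d_k+2\tau_k\in[0,6A]$ increases by at least $7\delta/8$ from each of these indices to the next. Consequently, the group has $O(\delta^{-1}(\theta/\delta)^{(m-1)/2})$ elements.

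The sum over $\theta$ is geometric for $m\ge2$, and has $O(\log(2/\delta))$ equal terms for $m=1$. If all $\tau_k$ vanish, we may discard the last index and enlarge every $a_k$ to norm $A$. Then there is only one group. ∎

**Lemma 2.2.** Let $m\ge2$. Suppose that a sequence has Property (S), and that there are unit vectors $u_k$ with
$$|\langle u_k,y_i-y_k\rangle|\le\tau_i-\tau_k,\qquad i>k. \tag{4}$$
Then its length is $O(\delta^{-m/2})$ for $m\ge3$, and $O(\delta^{-1}\log(2/\delta))$ for $m=2$.

**Proof.** Assign to each $k$ a coordinate $p$ with $|u_k^p|\ge m^{-1/2}$. It suffices to count the indices assigned to one $p$. The vector $a_k'=a_k-(a_k^p/u_k^p)u_k$ has zero $p$th coordinate, and
$$\langle a_k',y_i-y_k\rangle\ge\delta-(1+A\sqrt m)(\tau_i-\tau_k).$$
Delete the $p$th coordinate and multiply $\tau_k$ by $1+A\sqrt m$. This gives a sequence in dimension $m-1$ with Property (S) and constant $A(1+A\sqrt m)$. Now apply Lemma 2.1. ∎

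No relation between the different directions $u_k$ is required in this lemma.

For the lower bounds, we use the cylinder and the truncated cone
$$Z^m=\{(w,h):\|w\|\le1,\ 0\le h\le1\},\qquad Q^m=\{(w,h):h\ge1,\ \|w\|\le2h\}$$
in $\mathbb R^{m-1}\times\mathbb R$. Given $\gamma>0$, a number $r_p$, and a unit vector $v_p\in\mathbb R^m$, define
$$\Phi_p(y)=\big(y^\perp/\sqrt\gamma,\ (r_p-\langle v_p,y\rangle)/\gamma\big),\qquad Z_p=\Phi_p^{-1}(Z^m),\qquad Q_p=\Phi_p^{-1}(Q^m).$$
Here, $y^\perp$ is the projection of $y$ on $v_p^\perp$, which is identified isometrically with $\mathbb R^{m-1}$.

**Lemma 2.3.** For $m\ge1$ and small $\gamma$, there is a list of at least $c\gamma^{-(m+1)/2}$ pairs $(r_p,v_p)$, with $1/4\le r_p\le1/2$, such that
$$Z_p\subset B(0,1),\qquad 0\in Q_p,\qquad Z_q\subset Q_p\quad\text{for } q>p.$$
In particular, the points $y_p=r_pv_p$ satisfy
$$\langle v_p,y_q-y_p\rangle\le-\gamma,\qquad q>p. \tag{5}$$

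**Proof.** Take radii in $[1/4,1/2]$ with spacing $3\gamma$, and a $16\sqrt\gamma$-separated set of at least $c\gamma^{-(m-1)/2}$ unit vectors. List all pairs in order of nonincreasing radius. Clearly, $0\in Q_p$.

Let $y\in Z_q$. Then $\|y\|^2\le r_q^2+\gamma\le1$. Let $p<q$. If $r_q<r_p$, then
$$\langle v_p,y\rangle\le\|y\|\le r_q+2\gamma\le r_p-\gamma.$$
If $r_q=r_p$, then $\|y-y_q\|\le2\sqrt\gamma$ and $\|y_p-y_q\|\ge4\sqrt\gamma$. Therefore,
$$2r_p\langle v_p,y\rangle=\|y\|^2+r_p^2-\|y-y_p\|^2\le2r_p^2-3\gamma.$$
In both cases, $(w,h)=\Phi_p(y)$ has $h\ge1$. Finally,
$$\gamma\|w\|^2=\|y\|^2-(r_p-\gamma h)^2\le\gamma(1+h),$$
so $\|w\|\le2h$. ∎

## 3. Worst-Case Number of Iterations

### 3.1. Convex Level Functions

**Theorem 3.1.** For $n\ge2$, $N_{\rm cvx}(\epsilon)=\Theta(\epsilon^{-(n+1)/2})$. This order is attained by runs in which every subproblem has a unique minimizer and every decrease $\Delta_k-\Delta_{k+1}$ is at least $c\epsilon^{(n+3)/2}$.

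**Proof.** Let $\Delta_N\ge\epsilon$ and $g_k\in\partial\sigma_k(x_k)$. By convexity and (2), $\langle-g_k,x_i-x_k\rangle\ge\epsilon$ for $i>k$. The upper bound follows from Lemma 2.1, applied to $(x_k-x_0,-g_k,0)$.

For the lower bound, apply Lemma 2.3 with $m=n$ and $\gamma=2\epsilon$, numbering the pairs from 0 to $N$. Let $C=B(0,1/2)$, $x_k=y_k$, $t_k=2\epsilon-k\epsilon/N$, and
$$\sigma_k(x)=\max\big\{\langle v_k,x-x_k\rangle,\ (\epsilon/N)\|x-x_{k+1}\|-t_{k+1}\big\}.$$
This function is convex and 1-Lipschitz, and it vanishes at $x_k$.

Let $i>k$. At $x_i$, the first term is at most $-2\epsilon\le-t_i$, by (5). The second term equals $-t_i$ if $i=k+1$, and is at most $-t_{k+2}\le-t_i$ otherwise. Hence, $\max_{k<i}\sigma_k(x_i)=-t_i$. On the other hand, $\sigma_{i-1}(x)>-t_i$ for $x\ne x_i$. So $x_i$ is the unique minimizer, and $\Delta_i=t_i\ge\epsilon$. Each decrease equals $\epsilon/N$. ∎

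### 3.2. Affine Level Functions

For an affine run, define the slacks
$$s_j(i)=-\sigma_j(x_i)-\Delta_i.$$
Then $s_j(i)\ge0$ for $j<i$, and $s_i(i)=-\Delta_i$. The next lemma shows that a level function with a large multiplier confines the later iterates to a slab. The width of the slab is controlled by the decrease of $\Delta$.

**Lemma 3.1.** Consider a normalized affine run with $\Delta_N>0$, and let $1\le k\le N$. There are weights $\lambda_{kj}\ge0$, $j<k$, which sum to 1 and of which at most $n+1$ are positive, such that
$$\sum_j\lambda_{kj}s_j(i)\le\Delta_k-\Delta_i,\qquad 1\le i\le N. \tag{6}$$
If $\lambda_{kj}>0$, then $\sigma_j(x_k)=-\Delta_k$, $\|g_j\|\ge\Delta_k$, and
$$|\langle g_j,x_i-x_k\rangle|\le(\Delta_k-\Delta_i)/\lambda_{kj},\qquad i\ge k. \tag{7}$$

**Proof.** By the optimality condition at $x_k$, some convex combination $g=\sum_j\lambda_{kj}g_j$ of active gradients satisfies $\langle g,x-x_k\rangle\ge0$ on $C$. By Carathéodory's theorem, $n+1$ gradients suffice. Thus,
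$$\sum_j\lambda_{kj}\sigma_j(x)\ge-\Delta_k,\qquad x\in C, \tag{8}$$
and (6) follows by taking $x=x_i$.

For an active $j$, we have $\langle g_j,x_k-x_j\rangle=-\Delta_k$, so $\|g_j\|\ge\Delta_k$. Moreover,
$$\langle g_j,x_i-x_k\rangle=(\Delta_k-\Delta_i)-s_j(i).$$
For $i\ge k$, all terms of the sum in (6) are nonnegative. Hence, both $\Delta_k-\Delta_i$ and $s_j(i)$ lie in $[0,(\Delta_k-\Delta_i)/\lambda_{kj}]$. This proves (7). ∎

Suppose that $\Delta_N\ge\epsilon$. We divide the indices $1\le k<N$ into *stages*
$$\{k:e\le\Delta_k<2e\},\qquad e=2^p\epsilon\le1,\quad p=0,1,\dots$$
Within a stage, put
$$y_k=x_k-x_0,\qquad \tau_k=(n+1)(2e-\Delta_k)/e,\qquad u_k=g_j/\|g_j\|, \tag{9}$$
where $j$ is chosen with $\lambda_{kj}\ge1/(n+1)$. Then $\tau_k\in[0,n+1]$ is nondecreasing, and Lemma 3.1 gives (4).

**Theorem 3.2.** The following statements hold:

(a) $N_{\rm aff}(\epsilon)=\Theta(\epsilon^{-n/2})$ for $n\ge3$;

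(b) $N_{\rm aff}(\epsilon)=\Theta(\epsilon^{-1}\log(1/\epsilon))$ for $n=2$;

(c) $N_{\rm sca}(\epsilon)=\Theta(\epsilon^{-n/2})$ for $n\ge2$.

**Proof.** In a stage, $(y_k,-g_k,\tau_k)$ has Property (S) with $\delta=e$, by (2), and it satisfies (4). Lemma 2.2 bounds the length of the stage. Summing over $e$ gives the upper bounds in (a) and (b).

For a scaled run, divide a stage into $O(1)$ groups of consecutive indices, on each of which $\Delta$ varies by at most $e/(4(n+1))$. Let $u$ be the vector in (9) for the first index of a group. Since the gradients are unit vectors, (7) gives $|\langle u,x_i-x_k\rangle|\le e/2$ for all $i,k$ in the group. Project $y_k$ and $-g_k$ on $u^\perp$. The projections have Property (S) in dimension $n-1$, with $\delta=e/2$ and $\tau_k=0$. By Lemma 2.1, the group has $O(e^{-n/2})$ elements. Summing over $e$ gives the upper bound in (c).

The lower bounds follow from the next two examples. ∎

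**Example 3.1.** Let $n\ge2$, and consider the fixed convex quadratic program
$$\min\ f(y,h)=h+\|y\|^2/2,\qquad \|y\|\le1/2,\quad 0\le h\le1.$$
Take $g_k=\nabla f(x_k)$ for all $k$, or $g_k=\nabla f(x_k)/\|\nabla f(x_k)\|$ for all $k$. Start at $x_0=(0,\epsilon)$, so that $\sigma_0=h-\epsilon$. For $k\ge1$, let $x_k=(y_k,0)$, where the $y_k$ come from Lemma 2.3 with $m=n-1$ and $\gamma=8\epsilon$.

We have $\nabla f(x_k)=(r_kv_k,1)$, which has norm at most 2. So (5) gives $\sigma_k(x_i)\le-\epsilon$ for $1\le k<i$. Therefore,
$$\max_{k<i}\sigma_k(x_i)=-\epsilon=\min_C\sigma_0,$$
and $x_i$ solves its subproblem. The run has length at least $c\epsilon^{-n/2}$. Throughout it, both $\Delta$ and the best objective error equal $\epsilon$.

**Example 3.2.** Let $C=[0,1]^2$, with coordinates $(y,h)$. Take $x_0=(0,1)$ and $\sigma_0=\epsilon(h-1)$. Define heights by
$$h_0=0,\qquad h_{p+1}-h_p=\epsilon(1-h_{p+1}).$$
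For each $p$ with $h_p\le1/2$, in increasing order, we form a row of iterates. First, for $q=\lfloor\log_2(1/\epsilon)\rfloor,\dots,2,1$, visit $(2^{-q},h_p)$ and use the function
$$-\epsilon(2^qy-1)-4(h-h_p).$$
Then visit $(1,h_p)$ and use the function $h_p-h$. All gradients have norm at most 5.

A function of the first kind is at most $-\epsilon$ at every later iterate, since $2^qy\ge2$ later in the same row and $h-h_p\ge\epsilon/2$ in later rows. The function $h_p-h$ is at most $\sigma_0$ in later rows. So, at each iterate, the maximum of the previous functions equals $\sigma_0$.

This value is optimal. In row 0, we have $\sigma_0\ge-\epsilon$ on $C$. In row $p+1$, we have $\max\{\sigma_0,h_p-h\}\ge-\epsilon(1-h_{p+1})$ everywhere. We have thus obtained a run of length at least $c\epsilon^{-1}\log(1/\epsilon)$ with $\Delta\ge\epsilon/2$.

## 4. Productive Iterations

In Example 3.1, the iterates move within the solution set of the subproblem, and $\Delta$ does not change. We now disregard such iterations. An index $1\le k<N$ is called *$\eta$-productive* if $\Delta_k-\Delta_{k+1}\ge\eta$. By Theorem 3.1, counting only the $\epsilon^K$-productive indices, with $K>(n+3)/2$, does not change the order for convex level functions. For affine level functions and $n\ge3$, it does.

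### 4.1. Upper Bound

The exponent in (1) can be written as
$$\beta_n=1+(1-2/n)+\dots+(1-2/n)^{n-1}.$$
We have $\beta_2=1$, and $\beta_n<n/2$ for $n\ge3$. For $n\ge3$, the numerical estimate in (1) follows from $(1-2/n)^{n-2}\ge\exp(-2)$.

**Theorem 4.1.** Let $n\ge2$ and $0<\eta\le\epsilon\le1/2$. A normalized affine run with $\Delta_N\ge\epsilon$ has
$$O\big(\epsilon^{-\beta_n}\log^{4n+2}(1/\eta)\big)$$
$\eta$-productive indices.

**Proof.** Put $L=\log(1/\eta)$, and fix a stage with parameter $e$. We divide its productive indices into classes with comparable multipliers, and then refine each class $n+1$ times.

*Step 1. Classes.* For each productive $k$, order the positive weights $\lambda_{kj}$ and append zeros, to obtain $\lambda_k^1\ge\dots\ge\lambda_k^{n+1}$. Let $\mu_r$ be the least number of the form $2^p\eta$, with $p\ge0$ an integer, which is at least $\lambda_k^r$. Then either $\mu_r=\eta$ or $\lambda_k^r>\mu_r/2$. The vector $(\mu_1,\dots,\mu_{n+1})$ takes $O(L^{n+1})$ values. Fix one value, and let $I$ be the corresponding set of productive indices of the stage.

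*Step 2. Blocks.* Let $J$ be a set of consecutive elements of $I$, and let $k=\min J$. We call $J$ an *$r$-block* if, for every $l\in J$, each positive weight among $\lambda_l^1,\dots,\lambda_l^r$ belongs to a function $\sigma_j$ with $j<k$. Every singleton is an $r$-block. Define the depth
$$D(J)=\max\{-s_j(k):k\le j\le\max J\}\in[e,2].$$
By (6), $\Delta_k-\Delta_l\le-\sum_j\lambda_{lj}s_j(k)$, and $s_j(k)\ge0$ for $j<k$. So, for an $r$-block with $r\le n$,
$$\Delta_k-\Delta_l\le(n+1)\mu_{r+1}D(J),\qquad l\in J. \tag{10}$$
For an $(n+1)$-block, the same argument gives $\Delta_k\le\Delta_l$. Since $k$ is productive, such a block is a singleton.

*Step 3. Splitting.* Let $G$ be a set of consecutive elements of $I$ on which $\Delta$ varies by at most $\mu_re/8$. We claim that $G$ splits into $O(L)$ $r$-blocks.

If $\mu_r=\eta$, then $G$ is a singleton. Otherwise, split $G$ from left to right, making each block as long as possible. Let $k<l$ be the first elements of two successive blocks. Then $\lambda_{lj}>\mu_r/2$ for some $j$ with $k\le j<l$. Put
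$$E_i=\operatorname{conv}\{x_p:i\le p\le\max G\}+B(0,e/4).$$
By Lemma 3.1, $|\sigma_j+\Delta_l|\le e/2$ on $E_l$. On the set $\tfrac23x_j+\tfrac13E_l$, we therefore have
$$\sigma_j\ge-(\Delta_l+e/2)/3\ge-\Delta_l+e/2,$$
because $\Delta_l\ge e$. This set and $E_l$ have disjoint interiors, and both lie in $E_k$. Hence,
$$\operatorname{vol}E_k\ge(1+3^{-n})\operatorname{vol}E_l.$$
All these volumes lie between $ce^n$ and a constant. The claim follows.

*Step 4. Few blocks are deep.* Consider a partition of $I$ into $M$ blocks, and let $e\le\delta\le2$. For each block of depth at least $\delta$, take its first index $k$ and an index $j$ attaining its depth. If $i$ is the first index of a later block, then $i>j$, so $s_j(i)-s_j(k)\ge\delta$. In the notation (9), this yields
$$\langle-g_j,y_i-y_k\rangle\ge\delta-(\Delta_k-\Delta_i)\ge\delta/2-(\tau_i-\tau_k).$$
By (4) and Lemma 2.2, there are $O(L\delta^{-n/2})$ such blocks.

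It follows that the $p$th largest depth is $O(Lp^{-2/n})$. Also, $\log M=O(L)$, by Theorem 3.1. Summing over $p\le M$, we obtain
$$\sum_JD(J)=O(L^2M^{1-2/n}). \tag{11}$$

*Step 5. Recursion.* On $I$, $\Delta$ varies by at most $e$, and $\mu_1\ge1/(n+1)$. So Step 3 partitions $I$ into $M_1=O(L)$ 1-blocks.

Suppose that $I$ has been partitioned into $M_r$ $r$-blocks, with $r\le n$. By (10), each block $J$ splits into $O(D(J)/e)$ sets of consecutive elements on which $\Delta$ varies by at most $\mu_{r+1}e/8$. By Step 3 and (11), we obtain a partition into $M_{r+1}$ $(r+1)$-blocks, where
$$M_{r+1}=O\big(L^3e^{-1}M_r^{1-2/n}\big).$$
After $n$ steps, $|I|=M_{n+1}=O(L^{3n+1}e^{-\beta_n})$. Summing over the classes and the stages completes the proof. ∎

### 4.2. Lower Bound

We first study a game on a compact convex set $\Omega\subset\mathbb R^m$, whose last coordinate is denoted by $h$. Let $P_1=\Omega$. In round $k$, the first player selects any minimizer $x_k$ of $h$ over $P_k$. The second player replies with an affine function $\ell_k$, called a *cut*, such that $\ell_k(x_k)=-\delta$. Then $P_{k+1}=P_k\cap\{\ell_k\ge0\}$.

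**Lemma 4.1.** For each $m\ge2$, there are constants $c,\delta_0>0$ and $A,K\ge1$ with the following property. If $0<\delta\le\delta_0$ and $Z^m\subset\Omega\subset B(0,\rho)$, then the second player can play a finite number of rounds, at least $c\delta^{-(m+1)/3}$, in such a way that:

(a) every cut is $A$-Lipschitz and is at least $\delta$ on $Q^m$;

(b) every round raises the minimum of $h$ by at least $(\delta/\rho)^K$;

(c) the final minimum of $h$ is at most $3/4$.

**Proof.** Call $h-h(x_k)-\delta$ a plain cut. As long as only plain cuts have been used and $h(x_k)\le1/2$, the next minimum lies between $h(x_k)+\delta$ and $\max\{0,h(x_k)+\delta\}$. For $m=2$, it therefore suffices to use plain cuts until the minimum exceeds $1/2$.

Let $m\ge3$, and let $A',K'$ be the constants for dimension $m-1$. Write points as $(y,h)$, and put
$$\gamma=\delta^{2/m},\qquad\Lambda=8A',\qquad\zeta=\frac{\delta}{4\Lambda},\qquad\kappa=\frac{\zeta\gamma}{3\rho}.$$
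Lemma 2.3 in dimension $m-1$ provides at least $c\gamma^{-m/2}=c/\delta$ maps $\Phi_p$. Let $\varphi_p$ be the last coordinate of $\Phi_p$. Both $\Phi_p$ and $\varphi_p$ are $(1/\gamma)$-Lipschitz.

Use plain cuts until the minimum lies in $[0,\delta]$. Then play phases $p=1,2,\dots$, until the maps are exhausted or a phase ends with a minimum above $1/2$. Each phase creates a slightly tilted bottom face and plays the game of dimension $m-1$ on it.

*Step 1. The phase.* Let $P$ be the current set, and let $(\bar y,\bar h)$ be the selected minimizer, with $0\le\bar h\le1/2$. The opening cut is
$$b(y,h)=h-H(y),\qquad H(y)=\bar h+\delta+\kappa\big(\varphi_p(y)-\varphi_p(\bar y)\big).$$
By the choice of $\kappa$,
$$|H(y)-\bar h-\delta|\le\zeta\quad\text{for }\|y\|\le\rho. \tag{12}$$
Next, follow the strategy of dimension $m-1$, with parameter $\delta'=\delta/\gamma$, on
$$\Omega'=\{\Phi_p(y):(y,H(y))\in P\}\subset B(0,2\rho/\gamma).$$
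Whenever that strategy calls for a cut $\ell'$, use the lifted cut
$$\ell(y,h)=\gamma\,\ell'(\Phi_p(y))+\Lambda b(y,h). \tag{13}$$
The next two steps show that this is a valid strategy.

*Step 2. The set $\Omega'$ contains $Z^{m-1}$.* By (12), it suffices to show that
$$Z_p\times[\bar h+\delta/2,1]\subset P. \tag{14}$$
This product lies in $Z^m$ and satisfies the plain cuts. Each earlier opening cut is nonnegative at $(\bar y,\bar h)$, and its function $H$ varies by at most $2\zeta\le\delta/2$ on $B(0,\rho)$. So that cut is nonnegative on the product. The lifted cuts of an earlier phase $q$ are then nonnegative as well, because $Z_p\subset Q_q$.

*Step 3. After each cut of the phase, all minimizers satisfy $b=0$.* Let
$$y^\circ=\Phi_p^{-1}(0,1)\in Z_p\cap Q_p,\qquad x^\circ=(y^\circ,H(y^\circ)-\delta/\Lambda).$$
By (12) and (14), $x^\circ\in P$. Each lifted cut of the phase is at least $\gamma\delta'-\delta=0$ at $x^\circ$. Thus, $x^\circ$ violates only the constraint $b\ge0$. Since $\delta/\Lambda=4\zeta$, (12) shows that $x^\circ$ is strictly lower than every feasible point. A minimizer with $b>0$ could therefore be improved by moving it slightly toward $x^\circ$, which is impossible.

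On the face $b=0$, the objective is $\kappa\varphi_p$ plus a constant, and (13) reduces to $\gamma\ell'\circ\Phi_p$. Hence, every selection of the first player gives a valid selection in the game of dimension $m-1$, and (13) equals $-\delta$ at the selected point.

*Step 4. The estimates.* The opening cut is 2-Lipschitz, and (13) is $(A'+2\Lambda)$-Lipschitz. On $Q^m$, we have
$$|H(y)-\bar h-\delta|\le\kappa(2h+\rho)/\gamma\le\zeta h,$$
so $b\ge h/4\ge\delta$ for small $\delta$. Since $0\in Q_p$, we also have $\gamma\ell'(\Phi_p(y))\ge\delta-2A'h$ on $Q^m$. Thus, (13) is at least $\delta$ there, and (a) holds.

The opening cut raises the minimum by at least $\delta-\zeta$. Each lifted cut raises it by at least $\kappa(\delta/(2\rho))^{K'}$. This gives (b) for a suitable $K$.

By (12) and Step 3, a whole phase raises the minimum by at most $2\delta$. This gives (c), and shows that at least $c/\delta$ phases are played. Each phase has at least $c(\delta')^{-m/3}=c\delta^{-(m-2)/3}$ rounds. The total is at least $c\delta^{-(m+1)/3}$. ∎

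**Theorem 4.2.** There is a constant $K=K(n)$ with the following property. For all small $\epsilon$ and every rule for selecting among minimizers, the level functions can be chosen so that the run is normalized, $\Delta_N\ge\epsilon$, every index $1\le k<N$ is $\epsilon^K$-productive, and either prescribed statement below holds:

(a) the run is affine and $N\ge c\epsilon^{-(n+1)/3}$, provided that $n\ge2$;

(b) the run is scaled and $N\ge c\epsilon^{-n/3}$, provided that $n\ge3$.

**Proof.** (a) Use Lemma 4.1 with $m=n$, $\Omega=C=Z^n$, $\rho=2$, and $\delta=\epsilon$. Take $x_0=(0,1)\in C\cap Q^n$, write $h_k=h(x_k)$, and let
$$\sigma_0=\epsilon(h-1),\qquad\sigma_k=\sigma_0-(1-h_k)\ell_k,\quad k\ge1.$$
Then $\sigma_k(x_k)=0$, and the gradients are bounded by $1+A$. On $C$, the function $\psi_k=\max_{j<k}\sigma_j$ is at least $\sigma_0$, with equality exactly on $P_k$.

We show by induction that every minimizer of $\psi_k$ over $C$ lies in $P_k$. This implies that these minimizers are exactly those of $h$ over $P_k$, and that $\min_C\psi_k=-\epsilon(1-h_k)$. The case $k=1$ is clear.

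Suppose that $x$ minimizes $\psi_{k+1}$ and that $\sigma_0(x)<\psi_{k+1}(x)$. Then $x$ is a local, and hence global, minimizer of $\max_{1\le j\le k}\sigma_j$ over $C$. Since $\ell_j(x_0)\ge\epsilon$ and $h_j\le h_k$,
$$\psi_k(x)\le\psi_{k+1}(x)\le\max_{1\le j\le k}\sigma_j(x_0)\le-\epsilon(1-h_k)=\min_C\psi_k.$$
So equality holds throughout, and $x$ minimizes $\psi_k$. By the induction hypothesis, $\sigma_0(x)=\psi_k(x)=\psi_{k+1}(x)$, a contradiction.

The method therefore plays the role of the first player. We have $\Delta_k=\epsilon(1-h_k)\ge\epsilon/4$, and each decrease is at least $\epsilon(\epsilon/2)^K$, with $K$ as in Lemma 4.1. Normalizing, changing $\epsilon$ by a constant factor, and enlarging $K$ gives (a).

(b) Take the construction of part (a) in dimension $n-1$, rescaled so that $\|g_j\|<1$. On $C\times[0,1]$, start at $(x_0,0)$ and use the functions
$$\hat\sigma_j(x,t)=\sigma_j(x)+t\sqrt{1-\|g_j\|^2}.$$
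They have unit gradients and are strictly increasing in $t$. Every minimizer therefore has $t=0$, and the run reproduces that of part (a). Normalize as before. ∎

By Proposition 2.1(b), each of these runs is generated by a 1-Lipschitz quasiconvex objective whose error at $x_0,\dots,x_{N-1}$ is at least $\epsilon$. For unscaled affine runs in the plane, Theorems 4.1 and 4.2 agree up to logarithms. For $n\ge3$, the gap between their exponents remains open.

## 5. Variational Inequality Problems

Let $F:C\to\mathbb R^n$ be monotone. Algorithm 4.1 of Ref. 1 generates an affine run with $g_j=F(x_j)$. To convert $\Delta_k$ into an error bound, we average the iterates with the weights of Lemma 3.1, as in the accuracy certificates of Nemirovski, Onn, and Rothblum (Ref. 12).

**Corollary 5.1.** Let $n\ge3$, $\operatorname{diam}C\le1$, $\|F\|\le1$ on $C$, and $0<\epsilon\le1$. Then Algorithm 4.1 of Ref. 1 reaches $\Delta_k<\epsilon$ for some $k=O(\epsilon^{-n/2})$. At this iteration, the point $\bar x=\sum_j\lambda_{kj}x_j$ satisfies
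$$\langle F(x),\bar x-x\rangle<\epsilon,\qquad x\in C.$$
If arbitrary selections among minimizers are allowed, this order for reaching $\Delta_k<\epsilon$ cannot be improved, even for one fixed affine monotone mapping without zeros.

**Proof.** The count follows from Theorem 3.2(a). By monotonicity,
$$\langle F(x),x_j-x\rangle\le\langle F(x_j),x_j-x\rangle=-\sigma_j(x).$$
Average these inequalities and use (8), whose proof does not require $\Delta_k>0$. This gives $\langle F(x),\bar x-x\rangle\le\Delta_k$. For the last assertion, take $F(y,h)=(y,1)$ in Example 3.1 and normalize. ∎
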